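# Throughput under Overload in Contention Resolution without Collision Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contention resolution on a slotted multiple-access channel. Nodes have no collision detection and no global clock, and each leaves once its single message is delivered. Constant throughput is attainable in this model [Bender et al., STOC '20], and its trade-off with jamming is known [Chen, Jiang and Zheng, PODC '21]. Both results compare the number of active slots with the number of *arrivals*, so they give no guarantee when nodes arrive faster than the channel can serve them. We compare active slots with *successes*.

We prove that every algorithm suffers congestion collapse, even without jamming: under Poisson arrivals of rate $\lambda$, its expected long-run success rate is $e^{-\Omega(\lambda)}$. We then determine the price of protection against a given load, meaning expected arrivals per active slot. If the channel is unjammed and nodes know a bound $\Lambda$ on the load, the optimal worst-case number of active slots per success, in expectation and in the long run, is $\log^*\Lambda\pm O(1)$. With collision detection this number is $O(1)$ at every load. Finally, if each slot is jammed independently with probability $\rho>0$, no algorithm without collision detection keeps it finite at any load above $1+\ln(1/\rho)$.

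## 1 Introduction

In *contention resolution*, a changing set of players must each obtain exclusive use of a shared resource once. The usual model is a multiple-access channel with synchronized slots. Nodes arrive over time, each holding one message, and in every slot a node either transmits or listens. A slot is a *success* if exactly one node transmits. Otherwise it *fails*, being either empty or a collision. Without *collision detection*, the two kinds of failure look the same.

Call a slot *active* if some node is present in it. Let $a_t$, $n_t$, $s_t$ and $d_t$ count the active slots, arrivals, successes and jammed slots among the first $t$ slots. Bender, Kopelowitz, Kuszmaul and Pettie [2] achieve $a_t=O(n_t)$ with high probability, without collision detection or jamming. Chen, Jiang and Zheng [6] introduce guarantees of the form $a_t\le f(t)n_t+g(t)d_t$ and determine the trade-off between $f$ and $g$.

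As noted in [6], such guarantees do not directly count deliveries. They imply deliveries when arrivals are sparse enough, but they are vacuous as soon as $f(t)n_t\ge t$. An algorithm can satisfy them while delivering nothing under two arrivals per slot. Yet coping with excess demand is a main reason to use backoff. When nodes can recognize empty slots, Bender, Fineman, Gilbert and Young [1] obtain throughput guarantees that count successes and do not depend on the arrival rate. Can an overloaded channel be kept useful without this ability?

**Main contribution.** We show that no single algorithm can do so, and we determine up to an additive constant what a known bound on the load makes possible. When throughput counts delivered messages, collision detection therefore matters even on an unjammed channel. The throughput separations of [2, 6] need a jammer. We also show that any fixed rate of random jamming rules out positive throughput at all sufficiently large loads.

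**Additional model details.** We use the model of [2, 6]. Nodes are anonymous, run the same algorithm with private coins, and have no global clock. A node hears the feedback of every slot from its arrival onward, and it leaves when it succeeds. The system starts empty, and a jammed slot always fails.

Our algorithm puts no control information in messages, and it tolerates an adversary who chooses arrivals after seeing the entire past. Our impossibility results allow arbitrary message contents.

Logarithms are binary. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, and let $\log^*x$ be the least $k$ with $\mathrm{tow}(k)\ge x$.

**Statement of results.** We measure performance as follows.

**Definition 1.1 (Load and cost).** An adversary has *load* $\Lambda$ if $\mathbb E[n_t]\le\Lambda\,\mathbb E[a_t]$ for all $t$. An algorithm has *cost $h$ at load $\Lambda$* if $\mathbb E[a_t]\le h\,\mathbb E[s_t]+o(t)$ against every adversary of load $\Lambda$.

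Thus $1/h$ is the guaranteed number of successes per active slot. An adversary that injects at most $\Lambda$ nodes per slot has load $\Lambda$. So do Poisson arrivals of rate $\lambda\le\Lambda-1$, because each slot is then active with probability at least $1-e^{-\lambda}\ge\lambda/(1+\lambda)$.

**Theorem 1.2 (Algorithmic Result).** *There is an absolute constant $C$ with the following property. For every $\Lambda\ge2$ there are an algorithm and a constant $K=K(\Lambda)$ such that, on an unjammed channel, for every adaptive adversary and every $t$,*
$$\mathbb E[a_t]\le(\log^*\Lambda+C)\,\mathbb E[s_t]+\mathbb E[n_t]/\Lambda+K.$$
*Consequently, cost $\log^*\Lambda+O(1)$ is attainable at load $\Lambda$.*

**Theorem 1.3 (Impossibility Result).** *Consider any algorithm on an unjammed channel.*

*(a) Suppose a node that hears only failures transmits within its first $w$ slots with probability at least $\varepsilon>0$. Then under Poisson arrivals of rate $\lambda$,*
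$$\limsup_{t\to\infty}\mathbb E[s_t]/t\le2\,\mathrm{tow}(w+3)\,e^{-\varepsilon\lambda/4}.$$

*(b) Its cost at load $\Lambda\ge2$ is at least $\log^*\Lambda-O(1)$.*

**Theorem 1.4 (Impossibility under Random Jamming).** *Let each slot be jammed independently with probability $\rho\in(0,1)$. Suppose a node that is alone in the system succeeds in finite expected time. Then under Poisson arrivals of any rate $\lambda>\ln(1/\rho)$, the expected total number of successes is finite. Consequently, no algorithm has finite cost at any load $\Lambda>1+\ln(1/\rho)$.*

*Remark 1.* Any algorithm that ever produces a success meets the hypothesis of Theorem 1.3(a) for some $w$ and $\varepsilon$. The cost of a fixed algorithm therefore grows at least exponentially with the load, so the algorithm of Theorem 1.2 must depend on $\Lambda$. With collision detection, one algorithm has cost $O(1)$ at all loads on an unjammed channel. This follows from known techniques, and the appendix gives a short proof.

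*Remark 2.* Theorem 1.2 lets the coefficient of $n_t$ be arbitrarily small, which is what makes it informative under overload. It holds in expectation, whereas the bounds of [2, 6] hold with high probability. The constant $K$ is very large, and we do not bound the number of channel accesses. We also do not claim that the threshold in Theorem 1.4 is tight.

**Related work.** The closest papers are [2], [6] and the energy-efficient algorithm of Jiang and Zheng [10]. All three charge active slots to arrivals or jammed slots. The lower bounds of [2, 6] rest on a dilemma: a lone node must transmit, while many newcomers doing the same block the channel. We use this dilemma too. Their arguments concern the first success, whereas Theorem 1.3 must also defeat a backlog that has had unlimited time to organize itself.

With collision detection, Chang, Jin and Pettie [5] approach utilization $1/e$. With success/failure feedback and a control state shared by all nodes, Foss, Hajek and Turlikov [7] stabilize every Poisson rate below $1/e$. Iterated logarithms also arise for a different measure, the number of channel accesses [3].

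For nodes that do not listen, Kelly and MacPhee [11] characterize when only finitely many successes occur, and Goldberg and Lapinskas [8] prove that every backoff protocol is unstable. Our proof of Theorem 1.4 uses the summability argument of [11]. Lemma 4.3 is in the spirit of Pippenger's information-theoretic bound on channel capacity [14].

**Paper outline.** Section 2 describes the algorithm. Section 3 analyzes it and proves Theorem 1.2. Section 4, which can be read independently, proves Theorems 1.3 and 1.4.

## 2 The Algorithm

**Algorithm framework.** As in [2, 6], nodes pass through three phases and synchronize on successes. They are served in batches, and a busy tone [1] prevents a second batch from starting while one is running.

A newcomer stays silent for its first $L$ slots. The $L$ slots after a success therefore belong to the running batch. If all of them fail, newcomers start transmitting, and under heavy load the next success may take very long. The batch must make this event rare. Since a lone node has to wait $L$ slots, we also want $L$ small.

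**Achieving overload resistance.** Independent random attempts make $L$ consecutive failures only exponentially unlikely. To do better, the batch prepares *beacons*: sets of nodes that very probably contain exactly one node. We show how to prepare a beacon with error $2^{-r}$ in $r^3$ slots, without letting its node succeed and leave.

A beacon is spent only after the preceding slots have failed. If that happens with probability $2^{-r}$, the batch can afford beacons with error $2^{-2^{r/4}}$. When such a beacon fails, a far better one is used in the next slot, and so on. Each additional slot of waiting thus buys another exponential in reliability.

### 2.1 Algorithm Description

We use three subroutines.

**WAKE.** The node keeps a level $r$, initially $1$. In its $i$-th step it makes a *main attempt* with probability $2^{-r^2-1}$, and increments $r$ if it does. Independently, it makes an *extra attempt* with probability $i^{-1.05}/4$. It transmits if it makes either attempt.

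**SWEEP$(x,i)$.** The node transmits with probability $\min\{1,2^{-x-\sigma(i)}\}$. Here $\sigma(1),\sigma(2),\dots$ is a fixed sequence in which every integer $z$ occurs among any $8(1+|z|)^2$ consecutive terms.

To construct $\sigma$, list the integers as $0,1,-1,2,-2,\dots$. Give the $k$-th one a residue class modulo the least power of two that is at least $(k+1)^2$. The reciprocals of these moduli sum to less than one, so disjoint classes can be chosen greedily. Set any remaining terms to $0$. Cai et al. [4] use a schedule of this kind with a global clock.

**CERTIFY$(r)$.** This is run jointly by a batch whose members share a number $p$. A *sample of weight $q$* is a set that each member joins independently with probability $\min\{1,qp\}$.

A *probe* of a set $X$ takes three slots. It uses its own sample $A$ of weight one, split into $A'$ and $A''$ by fair coins.

1. $A$ transmits.
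2. If the first slot failed, $A'$ transmits.
3. If the second slot succeeded, $A''\cup X$ transmits.

The probe *reports empty* if the third slot succeeds. A success in the second slot proves that $A''\ne\emptyset$. So $A''$ plays the role of the known transmitter in the Echo procedure of Kowalski and Pelc [12].

Let $q=c_0r$, where $c_0$ is an absolute constant fixed in Lemma 3.5. Start with a sample $B$ of weight $q$, each of whose members draws $q$ random bits. For $i=1,\dots,q$, split $B$ into $B_0$ and $B_1$ by the $i$-th bit, and probe $B_0$ a total of $q$ times. If some probe reports empty, replace $B$ by $B_1$. Otherwise replace it by $B_0$. The final set $B$ is the resulting *beacon*.

**Parameters.** Let $\gamma=4^{-8}/324$. Let $r_0$ be a power of two with $r_0\ge\max\{64,3c_0^2\}$, so that CERTIFY$(r)$ takes $3q^2\le r^3$ slots for $r\ge r_0$. Choose an integer $b$ with $(1-\gamma)^b\le2^{-r_0}$. These are absolute constants. Put
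$$r_{k+1}=2^{r_k/4},\qquad K_0=2^{\Lambda^4}.$$
Let $\ell\ge1$ be the least index with $2^{r_\ell}\ge K_0^2$, and set
$$Q=2^{r_\ell},\qquad L=b+3+\ell.$$
Since $r_{k+1}/8\ge2^{r_k/8}$, we have $r_k\ge\mathrm{tow}(k)$. Hence $L\le\log^*\Lambda+O(1)$.

**Slots.** A *round* consists of the slots after one success, up to and including the next. Every node that has heard a success knows the position of the current slot in its round. Positions have the following roles.

| Position | Role |
|---|---|
| $1$ | release slot |
| $2$ | factory slot |
| $3$ | sweep slot |
| $4,\dots,b+3$ | sample slots |
| $b+3+k$, for $1\le k\le\ell$ | beacon slot $k$ |
| $L+1,L+4,\dots$ | control slots |
| $L+2,L+5,\dots$ | data slots |
| $L+3,L+6,\dots$ | free slots |

A *trigger* is a success in a release slot or a control slot. A node goes through the following phases and is silent whenever no action is specified.

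- **Phase 1.** Stay silent for $L$ slots. Then become *awake* and run three independent copies of WAKE in rotation, one per slot. On hearing any success, whether awake or not, go to Phase 2.
- **Phase 2.** Run one fresh copy of WAKE on the control slots, continuing it from round to round. On hearing a trigger, go to Phase 3.
- **Phase 3.** Transmit in every release slot and every control slot. Number the rounds of this phase $j=1,2,\dots$, and let $x_j=\lfloor\log j\rfloor$. In round $j$, run SWEEP$(x_j,j)$ in the sweep slot and SWEEP$(x_j,i)$ in the $i$-th data slot. Use the factory, sample and beacon slots as described next.

Nodes in Phase 3 are called *members*. They group their rounds into *sessions* of $Q^4$ rounds. A session has blocks $0,\dots,Q-1$, each of $Q^3$ rounds. Let $\beta_k=2^{1-r_{k-1}}Q^3$.

- *Estimation (block 0).* Let $x$ be the value of $x_j$ in the session's first round. For each integer $y$ with $|y-x|\le Q$, use $Q$ factory slots in which each member transmits with probability $\min\{1,2^{-y}\}$. Let $p$ be the probability that produced the most successes, breaking ties in a fixed way. At the end of the block, draw all samples, splits and bits for the rest of the session.
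- *Production (blocks $1,\dots,Q-2$).* For each $k=1,\dots,\ell$, run CERTIFY$(r_k)$ on the factory slots $\beta_k$ times. The results are the *level-$k$ beacons* of the next block.
- *Service (blocks $2,\dots,Q-1$).* Each sample slot has its own sample of weight one, which transmits there. In beacon slot $k$, the block's next unused level-$k$ beacon transmits, if there is one.

Production fits in a block, because $\sum_{k\ge1}\beta_kr_k^3=2Q^3\sum_{k\ge1}1/r_k\le Q^3$.

## 3 Algorithm Analysis

In this section $O(\cdot)$ hides only absolute constants. The *contention* $c$ of a slot is the sum of the nodes' transmission probabilities, given the past. For independent transmissions, the success probability is at most $\min\{c,ce^{1-c}\}$. It is at least $c4^{-c}$ if each probability is at most $1/2$. These standard bounds follow from $1-p\le e^{-p}$ and, for $p\le1/2$, $1-p\ge4^{-p}$.

### 3.1 Analysis of WAKE

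We start with a concentration bound.

**Lemma 3.1.** *Let $X_1,\dots,X_n$ be indicators, and let $p_i$ be the probability that $X_i=1$ given the past. Then $\Pr[\sum p_i\ge2\sum X_i+2y]\le e^{-y}$.*

*Proof.* The conditional mean of $e^{-X_i}$ is at most $e^{-p_i/2}$. So $\exp(\sum p_i/2-\sum X_i)$ has mean at most one, and Markov's inequality applies. ∎

A *wake-up instance* is a sequence of steps with the following properties. All choices in it may depend on the past.

1. Nodes join over time. Each starts a fresh copy of WAKE and advances it in every step. A node may restart WAKE once, and it may be removed.
2. Some node, the *anchor*, joins in step one and is never restarted or removed.
3. Of any two nodes that take part in the same step, at most one is ever removed.
4. The instance ends no later than the first step with exactly one transmitter.

**Lemma 3.2.** *Let $\tau$ be the number of steps of a wake-up instance, and let $k$ be the number of nodes that join it. Then*
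$$\mathbb E[\tau]\le O(1)+\mathbb E[\min\{k,K_0\}]+\mathbb E[k]/\Lambda.$$

*Proof.* Let $t$ be large, and put $\kappa=t\log^{1/4}t$ and $R=\lceil\sqrt{6\log t}\,\rceil$. We show that $\Pr[\tau>t,\ k\le\kappa]=O(t^{-3})$. For this purpose we may end the instance before more than $\kappa$ nodes join. It then involves at most $2\kappa\le t^2$ copies of WAKE. We consider only the first $t$ steps, and we discard several events of probability $O(t^{-3})$.

A copy makes more than $R$ main attempts with probability at most $t2^{-R^2}\le t^{-5}$. Its extra-attempt probabilities sum to less than $6$, so it makes at least $i$ extra attempts with probability at most $6^i/i!$. We may therefore assume that every copy makes at most $R$ main attempts and at most $\log t$ extra attempts.

By Lemma 3.1 applied to the main attempts, we may also assume that the total contention is at most
$$4\kappa R+6\ln t+12\kappa=O(t\log^{3/4}t).$$
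Hence at most $t/4$ steps have contention above $(\log t)/100$. Now suppose $\tau>t$.

*Case 1: at least $t^{0.1}$ nodes take part in step $\lceil t/2\rceil$.* By property 3, all but one of them stay. Their extra attempts give each later step contention at least $t^{-0.95}/8$. So at least $t/4-1$ steps have success probability at least $t^{-0.97}/8$. These probabilities sum to $\Omega(t^{0.03})$, although no success occurs. By Lemma 3.1, this has probability $O(t^{-3})$.

*Case 2: fewer than $t^{0.1}$ nodes take part in step $\lceil t/2\rceil$.* Every step up to this one that contains a transmission has at least two transmitters. By property 3, one of them takes part in step $\lceil t/2\rceil$. So there are at most $2(R+\log t)t^{0.1}\le t^{0.15}$ such steps.

Consider the levels whose main-attempt probability is at least $t^{-0.9}$. There are at most $R$ of them, and the anchor spends more than $t^{0.95}$ steps at a given one with probability at most $\exp(-t^{0.05})$. We may thus assume that it passes all of them by step $t/2$. For large $t$, at least twelve of these levels have main-attempt probability at most $t^{-0.4}$.

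The anchor's attempts at those twelve levels all collide. So they lie among the first $t^{0.15}$ steps in which another node transmits. Reveal the other nodes' coins first in each step. This event then has probability at most $(t^{0.15}t^{-0.4})^{12}=t^{-3}$.

Summing over $t$ gives
$$\mathbb E[\tau]\le O(1)+\mathbb E\big[\,|\{t\ge2:t\log^{1/4}t<k\}|\,\big].$$
Every $t$ in this set is less than $k$, and those with $t\ge K_0$ are less than $k/\Lambda$. ∎

### 3.2 Additional Notations

We divide the active slots into *periods*. A period starts in the first active slot not yet covered, and its type depends on the nodes present in that slot.

- If all are in Phase 1, it is a *cold period* and ends with the first success.
- If some are in Phase 3, it is an *epoch* and ends with the first trigger.
- Otherwise it is a *gathering period* and ends with the first trigger.

A *break* is the part of a round of an epoch that lies beyond position $L$. A Phase 1 node arrived after the most recent success, so only members transmit in positions $1,\dots,L$.

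**Lemma 3.3.** *(i) An epoch ends exactly when its last member leaves. (ii) When a gathering period starts, every Phase 2 node has just entered Phase 2. (iii) A node present in period $i$ leaves by the end of period $i+2$.*

*Proof.* While two members remain, all release and control slots are collisions. Once only one remains, it succeeds in the next slot, which is a release slot. This proves (i).

The period before a gathering period was either cold, and had no Phase 2 nodes, or ended with a trigger, which took all its Phase 2 nodes out of that phase. This proves (ii).

A node that survives period $i$ is in Phase 2 or 3 at its end. By the end of period $i+1$ it has left or become a member, so (iii) follows from (i). ∎

In particular, all members of an epoch enter Phase 3 together and agree on rounds, sessions and $p$.

The execution contains three kinds of wake-up instances.

- In a cold period, the steps are its slots number $L+1,L+4,\dots$.
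- In a break, the steps are the free slots, starting with the first one in which a Phase 1 node is awake.
- In a gathering period, the steps are the control slots.

In each kind, an awake Phase 1 node uses just one of its three copies of WAKE in the steps. The first two kinds end at the next success and have no restarts or removals.

In the third kind, Lemma 3.3(ii) supplies the anchor, and entering Phase 2 is a restart. A removal is a Phase 1 node succeeding outside the control slots. That success moves every other Phase 1 node to Phase 2, where it cannot leave before the period ends. This gives property 3.

Each node joins at most two instances, one in Phase 1 and one in Phase 2.

Finally, let $m_j$ be the number of members at the start of round $j$ of an epoch, and let $N=m_1$ be the epoch's *size*. Define
$$e_j=1+\big|x_j-\lceil\log m_j\rceil\big|.$$
If $m\ge2$ members each transmit with probability $2^{-\lceil\log m\rceil}$ and nobody else transmits, a success has probability at least $1/4$. SWEEP$(x_j,\cdot)$ uses this probability at least once in every $8e_j^2$ consecutive calls. We obtain the following bound.

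> $(\ast)$ Given the past at the start of a break in round $j$, the expected number of its data slots in which no Phase 1 node is awake is at most $32e_j^2$.

### 3.3 Bounding the Breaks of an Epoch

The bounds in this subsection hold conditioned on any history before the epoch or session in question. We first show that the round number is, on average, a good estimate of the number of members.

**Lemma 3.4.** *In an epoch of size $N$, $\mathbb E[\sum_je_j^4]=O(N)$. In particular, the expected number of rounds is $O(N)$.*

*Proof.* Let $n=\lceil\log N\rceil$, and let *stage $x$* consist of the rounds with $x_j=x$. For $x\le n-3$, more than $2^{n-2}$ members remain throughout stage $x$. These stages contribute at most $\sum_{x\le n-3}2^x(1+n-x)^4=O(N)$.

Let $x\ge n-2$, and write $e(m)=1+|x-\lceil\log m\rceil|$. In each round, either a member leaves before the sweep slot or the sweep slot takes place without interference. So stage $x$ has, in expectation, at most $32e(m)^2$ rounds with $m$ members.

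At most $2^{n-i}$ values of $m$ have $\lceil\log m\rceil=n-i$. Hence for $d\in\{0,4\}$, given that stage $x$ is reached, the expected sum of $e_j^d$ over the stage is at most
$$\sum_{m\le N}32e(m)^{d+2}=O\big(N(1+|x-n|)^{d+2}\big).$$
With $d=0$, Markov's inequality shows that stage $x+1$ is reached with probability $O((1+|x-n|)^22^{n-x})$. Multiplying by the bound for $d=4$ and summing over the stages proves the lemma. ∎

Define the *ideal run* of CERTIFY as follows. A member that belongs to several samples counts as a different node in each, and nodes leave only by succeeding in the subroutine's own slots. The ideal run depends only on the subroutine's own samples, splits and bits.

**Lemma 3.5.** *Suppose samples are drawn from $u\ge\max\{16,8q\}$ members and $up\in[1/9,8]$. For a suitable absolute constant $c_0$, the ideal run of CERTIFY$(r)$ returns a singleton with probability at least $1-2^{-r}$.*

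*Proof.* A sample of weight one has size $\mathrm{Bin}(u,p)$, with $p\le1/2$. It therefore has size one with probability at least $\gamma$, and size two with probability at least $\gamma$.

If the second slot of a probe succeeds, then $|A|\ge2$ and $|A'|=1$, so $A''\ne\emptyset$. Hence a probe of a nonempty set never reports empty and never removes a node of that set. A probe of the empty set reports empty whenever $|A'|=|A''|=1$, which has probability at least $\gamma/2$.

So the final $B$ is a singleton unless the initial $B$ is empty, two of its members draw the same bits, or all $q$ probes miss an empty $B_0$. These events have total probability at most
$$e^{-q/9}+64q^22^{-q}+q(1-\gamma/2)^q.$$
This is at most $2^{-r}$ when $q=c_0r$ and $c_0$ is a large enough integer. ∎

Call a session *regular* if its first round $j$ has $m_j\ge Q^{10}$ and $e_j\le Q$.

**Lemma 3.6.** *A regular session has $O(Q^3)$ breaks in expectation.*

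*Proof.* Write $m=m_j$. Between $m-Q^4$ and $m$ members are present throughout. So the session runs for all its $Q^4$ rounds, and each round reaches its factory slot. We exclude three events of probability $O(1/Q)$, which together contribute $O(Q^3)$ to the expectation.

*A poor estimate.* The exponent $y=\lceil\log m\rceil$ is tested, and each of its tests succeeds with conditional probability at least $0.24$. If $m2^{-y}\notin[1/8,8]$, each test of $y$ succeeds with conditional probability at most $1/8$. By Azuma's inequality, $mp\in[1/8,8]$ except with probability $O(Q)e^{-\Omega(Q)}$. In that case the $u$ members present at the end of block 0 satisfy $up\in[1/9,8]$. Condition on such an outcome of block 0.

*A clash.* A clash occurs if two samples intersect, or if a sampled member succeeds in a sweep or data slot after block 0. The samples have total weight $W=O(Q^4)$, so two of them intersect with probability at most $u(Wp)^2=O(Q^{-2})$.

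In a sweep or data slot, all members are equally likely to succeed, given the past. At most $Q^4$ members succeed during the session, and at most $8W$ are sampled in expectation. So the second kind of clash has probability at most $8WQ^4/(m-Q^4)=O(Q^{-2})$.

Without a clash, every call of CERTIFY follows its ideal run, and every sample and beacon is intact when its slot comes.

*Too many defects.* Fix a service block. Let $X_0$ count its rounds in which none of the $b$ assigned samples is a singleton. For $k\ge1$, let $X_k$ count its level-$k$ beacons whose ideal run does not return a singleton. Each $X_k$ is a sum of at most $Q^3$ independent indicators, each of mean at most $2^{-r_k}$. By a Chernoff bound,
$$\Pr[X_k>\beta_{k+1}]\le\exp(-2^{-r_k}Q^3/3)\le e^{-Q^2/3}.$$
A union bound covers all blocks and levels.

Suppose none of these events occurs, and consider a service block. At most $\beta_1$ rounds reach beacon slot 1. If at most $\beta_k$ rounds reach beacon slot $k$, each finds an unused beacon, and at most $X_k\le\beta_{k+1}$ continue past it. By induction, the block has at most $\beta_{\ell+1}=2Q^2$ breaks. Including blocks 0 and 1, the session has at most $4Q^3$ breaks. ∎

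Let $J=Q^{10}2^Q$, which is a multiple of the session length. Call round $j$ of an epoch, and its break if any, *late* if $j>J$.

**Lemma 3.7.** *An epoch of size $N$ has $O(N/Q)$ late breaks in expectation. Moreover, for a constant $K_1=K_1(\Lambda)$,*
$$\mathbb E\Big[\sum_{j\text{ with a break}}e_j^2\Big]=O\big(\min\{N,\ N/\Lambda+K_1\}\big).$$

*Proof.* Consider a session of late rounds that is not regular. If it starts with fewer than $Q^{10}$ members, then $e_j\ge Q$ in all its rounds, by the choice of $J$. Otherwise $e_j>Q$ in its first round. In this case $x_j$ and $\lceil\log m_j\rceil$ each change by at most one during the session, so $e_j\ge Q-1$ throughout.

By Lemma 3.4, such sessions contain $O(N/Q^4)$ rounds in expectation. The same lemma bounds the expected number of regular sessions by $O(N/Q^4)$. Lemma 3.6 now gives the first claim.

For the second claim, the bound $O(N)$ follows from Lemma 3.4. By the Cauchy–Schwarz inequality, late breaks contribute $O(\sqrt{(N/Q)\cdot N})=O(N/\Lambda)$. The other breaks contribute at most $J(2+\log J+\log N)^2$, which is at most $N/\Lambda+K_1$ for a suitable $K_1$. ∎

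### 3.4 Proof of the Algorithmic Result

*Proof of Theorem 1.2.* Fix $t$, and assume $\mathbb E[n_t]<\infty$. We may suppose that no node arrives after slot $t$ and that the execution then runs to completion. All sums below range over the instances, breaks or epochs that begin by slot $t$.

Cut the active slots in $[1,t]$ after each success. This gives at most $s_t+1$ segments, each a cold period or a round, possibly truncated. Their first $L$ slots total at most $L(s_t+1)$. At most one instance and one break begin in each segment.

In a cold or gathering period, the remaining slots number at most three times the steps of its instance. A break has at most $3(D+\tau)+5$ slots, where $D$ counts the data slots in $(\ast)$ and $\tau$ counts the steps of its instance, if any. Therefore
$$\mathbb E[a_t]\le(L+5)(\mathbb E[s_t]+1)+96\,\mathbb E\Big[\sum_{\text{breaks}}e_j^2\Big]+3\,\mathbb E\Big[\sum_{\text{instances}}\tau\Big].\tag{1}$$

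*The sum over breaks.* By Lemma 3.7, its expectation is $O(\mathbb E[\sum\min\{N,N/\Lambda+K_1\}])$, where the sum is over epochs. Every epoch but the last has delivered all its members by slot $t$, so their sizes sum to at most $s_t$. The last has size at most $n_t$. This gives $O(\mathbb E[s_t]+\mathbb E[n_t]/\Lambda+K_1)$.

*The sum over instances.* We apply Lemma 3.2. Its constant terms total $O(\mathbb E[s_t]+1)$. Since each node joins at most two instances, the terms $k/\Lambda$ total at most $2\,\mathbb E[n_t]/\Lambda$. It remains to bound the sum of $\min\{k,K_0\}$.

Instances all of whose nodes have left by slot $t$ contribute at most $2s_t$. By Lemma 3.3(iii), every other instance lies in one of the last three periods that begin by slot $t$. Each period contains at most $J$ instances outside late breaks. By Lemma 3.7, the expected number of late breaks in all epochs is $O(\mathbb E[n_t]/Q)$. So these other instances contribute, in expectation, at most
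$$3JK_0+O(K_0\,\mathbb E[n_t]/Q)\le3JK_0+O(\mathbb E[n_t]/\Lambda).$$

Substituting into (1) gives
$$\mathbb E[a_t]\le(L+O(1))\,\mathbb E[s_t]+O(\mathbb E[n_t]/\Lambda)+K(\Lambda).$$
Running the algorithm with a constant multiple of $\Lambda$ as its parameter yields the stated inequality, and changes $\log^*\Lambda$ by $O(1)$.

For the last assertion, use the inequality with $\Lambda^2$ in place of $\Lambda$. At load $\Lambda$ it gives
$$(1-1/\Lambda)\,\mathbb E[a_t]\le(\log^*\Lambda+O(1))\,\mathbb E[s_t]+K.$$
Dividing by $1-1/\Lambda$ increases the coefficient of $\mathbb E[s_t]$ by $O(1)$. ∎

## 4 Impossibility Results

**Main impossibility result.** The proof has two parts. After a run of failures, newcomers almost certainly block the channel. And no backlog can make such runs too rare: a nearly certain success requires a node to have been located precisely, and the channel supplies little information for locating nodes.

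Fix a horizon $T$. Identify a node with the pair consisting of its arrival slot and its random seed. The nodes then form a Poisson process $\Pi$ on $\{1,\dots,T\}\times[0,1]$. Its intensity $\mu$ is $\lambda$ times the product of counting measure and Lebesgue measure. We use the multivariate Mecke formula [13, Chapter 4]: for nonnegative measurable $F$,
$$\mathbb E\sum_{\text{distinct }x_1,\dots,x_m\in\Pi}F(x_1,\dots,x_m,\Pi\setminus\{x_1,\dots,x_m\})=\int\mathbb E[F(x_1,\dots,x_m,\Pi)]\,d\mu^m.$$

The *pattern* of an execution records whether each slot is empty, a success or a collision. The *transcript* also records the point that succeeded in each success. It determines all feedback, including message contents.

Given the transcript before slot $t$, let $V_t$ be the set of points that, on this feedback, transmit in slot $t$ and have previously transmitted only in collision slots. Put $v_t=\mu(V_t)$. The transmitters of slot $t$ are exactly the points of $\Pi\cap V_t$. The sets $V_t$ belonging to different successes are disjoint.

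Let $w$ and $\varepsilon$ be as in Theorem 1.3(a), and put $\pi=2e^{-\varepsilon\lambda/2}$. Call a slot $t\ge w$ *exposed* if the preceding $w-1$ slots all fail.

**Lemma 4.1.** *The probability that slot $t$ is exposed and is not a collision is at most $\pi$.*

*Proof.* Let $Z$ count the nodes that arrive in $[t-w+1,t]$ and would transmit in slot $t$ after hearing only failures. Then $Z$ is Poisson. Its mean is $\lambda$ times the expected number of transmissions that a node hearing only failures makes in its first $w$ slots. This mean is at least $\varepsilon\lambda$. If slot $t$ is exposed, all $Z$ nodes transmit. Finally, $\Pr[Z\le1]\le(1+\varepsilon\lambda)e^{-\varepsilon\lambda}\le\pi$. ∎

The next lemma says that a success can be reliable only if $v_t$ is small.

**Lemma 4.2.** *Let $G$ be an event determined by the transcript before slot $t$, and let $\delta>0$. Then*
$$\Pr[G,\ t\text{ is a success},\ v_t>\delta]\le(2/\delta)\Pr[G,\ t\text{ is a collision}].$$

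*Proof.* Let $H$ be the event on the left. Count the points $y\in\Pi$ such that the execution of $\Pi\setminus\{y\}$ satisfies $H$ and has $y\in V_t$. By the Mecke formula, the expected count is $\mathbb E[v_t\mathbf 1_H]\ge\delta\Pr[H]$.

Before slot $t$, such a point transmits only in collision slots, so adding it back leaves the transcript before $t$ unchanged. The execution of $\Pi$ therefore satisfies $G$ and has exactly two transmitters in slot $t$, one of which is $y$. So the count is at most two, and it is zero unless $G$ holds and slot $t$ is a collision. ∎

Successes with small $v_t$ cost information.

**Lemma 4.3.** *For $\delta\in(0,1)$, let $Y_\delta$ count the successes in $[1,T]$ with $v_t\le\delta$. Let $P$ be the pattern of these $T$ slots, and let $\nu$ be any strictly positive probability distribution on patterns. Then*
$$\mathbb E[Y_\delta]\log(1/\delta)\le\mathbb E[\log(1/\nu(P))].$$

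*Proof.* Fix a pattern $P_0$ with successes in slots $t_1<\dots<t_m$. Given $P_0$, the set $V_{t_i}$ is a function of the earlier winners $x_1,\dots,x_{i-1}$. If $P=P_0$, then $\Pi\cap V_{t_i}=\{x_i\}$ for every $i$, and these sets are disjoint. By the Mecke formula,
$$\mathbb E[\delta^{-Y_\delta}\mathbf 1_{P=P_0}]\le\int\prod_{i=1}^m\Big(\mathbf 1[x_i\in V_{t_i}]\,e^{-v_{t_i}}\,\delta^{-\mathbf 1[v_{t_i}\le\delta]}\Big)\,d\mu^m.$$
Integrate over $x_m$, then over $x_{m-1}$, and so on. Each integration gives a factor $ve^{-v}\delta^{-\mathbf 1[v\le\delta]}\le1$, so the right side is at most one.

Averaging over $P_0$ with weights $\nu$ gives $\mathbb E[\delta^{-Y_\delta}\nu(P)]\le1$. Jensen's inequality completes the proof. ∎

*Proof of Theorem 1.3(a).* It suffices to bound the limit superior by $\mathrm{tow}(w+3)\sqrt\pi$. We may assume $\pi\le1/2$, as otherwise this bound exceeds one. Let $T$ be large and write $s=\mathbb E[s_T]$. We may also assume $s\ge T\sqrt\pi$. For large $T$, this implies $s\ge4\,\mathrm{tow}(w+3)\ge2w$.

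Let $F_k$ be the expected number of successes that are immediately followed, within $[1,T]$, by at least $k$ failures. Thus $F_0=s$. After a success counted by $F_{w-1}$, the next success, if there is one, is exposed. Lemma 4.1 gives
$$F_{w-1}\le1+\pi T.\tag{2}$$
We now bound $F_{w-1}$ from below.

Let $j$ be the largest index in $\{0,\dots,w-1\}$ with $F_j\ge2^{-j}s$. The expected number of unexposed slots is at most $w+\sum_{k\le w-2}F_k\le w+(j+2)s$.

Define $\nu$ slot by slot. In an unexposed slot, each of the three outcomes has probability $1/3$. In an exposed slot, a collision has probability $1-\pi$ and the other outcomes have probability $\pi/2$ each. By Lemma 4.1,
$$\mathbb E[\log(1/\nu(P))]\le2w+2(j+2)s+T\log\frac1{1-\pi}+\pi T\log\frac2\pi.$$
The last two terms sum to at most $\pi T(3+\log(1/\pi))\le3T\sqrt\pi\le3s$. So the whole expression is at most $Ds$, where $D=2j+8$.

Consider a success counted by $F_k$, and the slot that comes after its $k$ failures. There are four possibilities for that slot.

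- It is slot $T+1$. This happens at most once.
- It fails. The expected number of such slots is $F_{k+1}$.
- It is a success with $v_t>\delta$. By Lemma 4.2, the expected number is at most $(2/\delta)F_{k+1}$.
- It is a success with $v_t\le\delta$. By Lemma 4.3, the expected number is at most $Ds/\log(1/\delta)$.

Hence for every $\delta\in(0,1)$,
$$F_k\le1+\frac3\delta F_{k+1}+\frac{Ds}{\log(1/\delta)}.\tag{3}$$

Define $u_j=2^j$ and $u_{k+1}=2^{3Du_k}$ for $k\ge j$. The numbers $z_k=6Du_k$ satisfy $z_j\le\mathrm{tow}(j+4)$ and $z_{k+1}=6D\,2^{z_k/2}\le2^{z_k}$. So $u_k\le\mathrm{tow}(w+3)\le s/4$ for $j\le k\le w-1$.

We claim that $F_k\ge s/u_k$ in this range. This holds for $k=j$. If it holds for $k$, then (3) with $\delta=2^{-2Du_k}$ gives
$$F_{k+1}\ge\frac\delta3\Big(\frac s{2u_k}-1\Big)\ge\frac{\delta s}{12u_k}\ge\frac s{u_{k+1}}.$$
Thus $F_{w-1}\ge s/\mathrm{tow}(w+3)$. Together with (2), this gives $s/T\le\mathrm{tow}(w+3)(\pi+1/T)$, which proves (a). ∎

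*Proof of Theorem 1.3(b).* We may assume that $\Lambda$ is large. Put $\lambda=\Lambda-1$ and $\varepsilon=\lambda^{-1/2}$. Let $w$ be the largest integer with $\mathrm{tow}(w+3)\le\lambda$, so that $w\ge\log^*\lambda-4$.

Suppose a node that hears only failures transmits within $w$ slots with probability at least $\varepsilon$. Under Poisson arrivals of rate $\lambda$ we have $\mathbb E[a_t]\ge t/2$. Part (a) then forces a cost of at least $e^{\sqrt\lambda/4}/(4\lambda)$, which exceeds $\log^*\Lambda$.

Otherwise, a lone node needs at least $(1-\varepsilon)(w+1)\ge\log^*\Lambda-O(1)$ slots in expectation. Let the adversary inject one node whenever the system is empty. Its load is one, and every slot is active. By the elementary renewal theorem, $\mathbb E[s_t]/t$ tends to the reciprocal of a lone node's expected time. The cost is again at least $\log^*\Lambda-O(1)$. ∎

*Remark.* Lemmas 4.2 and 4.3 remain true with collision detection. Its absence enters through Lemma 4.1: during a run of collisions, a newcomer must behave exactly as it would on an idle channel.

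**Collapse under random jamming.** Jamming forces a lone node to keep retrying. We show that these retries make a collapse permanent.

*Proof of Theorem 1.4.* Let $A_i$ count the transmissions that a node hearing only failures makes in its first $i$ slots, and let $B_i=\mathbb E[A_i]$. A lone node is still present after $i$ slots with probability $\mathbb E[\rho^{A_i}]\ge\rho^{B_i}$. The hypothesis therefore gives $\sum_i\rho^{B_i}<\infty$.

Since $e^{-\lambda}<\rho$, the ratio $(1+\lambda x)e^{-\lambda x}/\rho^x$ is bounded for $x\ge0$. So there is a $w$ with
$$\sum_{i>w}(1+\lambda B_i)e^{-\lambda B_i}\le1/2.$$

Condition on any history that ends with a success in slot $t$. Let $Z_i$ count the nodes that arrive in $(t,t+i]$ and would transmit in slot $t+i$ after hearing only failures. It is Poisson with mean $\lambda B_i$. With probability at least $1/2$, we thus have $Z_i\ge2$ for all $i>w$. Independently, slots $t+1,\dots,t+w$ are all jammed with probability $\rho^w$.

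If both events occur, then by induction every slot after $t$ fails. So each success is the last with conditional probability at least $\rho^w/2$, and the expected total number of successes is at most $2\rho^{-w}$.

For the final assertion, take $\lambda=\Lambda-1$ if a lone node has finite expected time. If it does not, inject one node whenever the system is empty. In both cases $\mathbb E[a_t]=\Omega(t)$ and $\mathbb E[s_t]=o(t)$. ∎

## Appendix

*Constant cost with collision detection (Remark 1).* We combine the busy tone of [1] with a multiplicative update in the style of [9]. A node listens until it hears two consecutive empty slots, and then joins a batch. The batch alternates between tone slots, in which all members transmit, and data slots, starting with a tone slot. Batches therefore never overlap, and at most two active slots separate consecutive batches.

In a data slot, each of the $m$ members transmits with probability $2^{-y}$. Initially $y=1$. A collision in a data slot increases $y$ by one, and an empty data slot replaces $y$ by $\max\{1,y-1\}$.

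Let $\Phi=|y-\log m|$, which changes by at most one per slot while the batch lasts. If $m2^{-y}\in[1/8,8]$, a data slot succeeds with constant probability. Otherwise it decreases $\Phi$ by one with probability at least $7/8$. So up to any fixed time, a batch of initial size $N$ uses $O(1+\log N+S)$ slots in expectation, where $S$ is its expected number of successes by that time.

All batches but the last are complete by slot $t$, so their sizes sum to at most $s_t$. Summing over batches and applying Jensen's inequality gives
$$\mathbb E[a_t]=O\big(1+\mathbb E[s_t]+\log(1+\mathbb E[n_t])\big).$$
At any fixed load the logarithmic term is $o(t)$, so the cost is $O(1)$. ∎
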